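\documentclass[leqno]{siamltex}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\gs}{\mathsf{g}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Probe Complexity of Generalized Network Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many unsynchronized unicast probes it takes to learn the link
delay distributions of a large network that has fewer paths than links. Suppose
that each of $N$ links has a generalized hyperexponential delay with $d$ unknown,
randomly drawn weights, and that $\alpha N$ paths of length $L$ are probed $n$
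times each. If $\alpha<1$ and $d/\alpha$ is not an integer, the threshold for a
vanishing error per link is $n=L^{\lceil d/\alpha\rceil-1}$. No routing matrix
does better, and both random and explicit matrices attain it. For every routing
matrix with distinct nonzero columns, we also find, apart from a boundary case,
the exact number of path moments that identify almost all link distributions. It
depends on the matroid density of the matrix and not on the path lengths; on a
tree, $2d$ moments always suffice. Both upper bounds follow from a global
stability theorem for the moment equations, with constants independent of the
size of the network. The results extend to generic finite mixture models.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{PROBE COMPLEXITY OF NETWORK TOMOGRAPHY}{PROBE COMPLEXITY OF NETWORK TOMOGRAPHY}

\section{Introduction}
The links of a large network can rarely be monitored one at a time, whereas it is
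easy to time a packet from one end of a path to the other. Delay tomography tries
to make the second kind of measurement do the work of the first. The $N$ link
delays form a vector $X$ with independent components, the $m$ path delays are
$Y=AX$ for a known binary routing matrix $A$, and the target is the distribution
of $X$. The subject goes back to Vardi \cite{Vardi}; see \cite{Castro,Lawrence}
for surveys.

Earlier work divides according to what is observed. Most of it uses joint samples
of several components of $Y$, obtained from multicast or closely spaced packets
\cite{LoPresti,Shih,CCB,Lawrence}. For such data on trees, the dependence of the
sample size on the size of the network was studied in \cite{BRR}. Pure unicast
probes reveal only the marginal distribution of each $Y_i$. If $\rk A<N$, the
marginals cannot identify arbitrary link distributions \cite[Theorem~2.1]{CC}.

Thoppe \cite{Thoppe} showed that a nonlinear model can get around this, and called
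the problem generalized network tomography. His links have generalized
hyperexponential (GH) distributions with $d$ free weights. For a path with $L$
links, he solves a polynomial system built from $dL$ values of the moment
generating function. He then matches the solutions across paths, under a
disjointness condition observed in simulations. The matrix need only be
\emph{$1$-identifiable}, that is, have pairwise linearly independent columns. This
allows $m$ to be as small as $\lceil\log_2(N+1)\rceil$. The guarantee is for a
fixed network and a sufficiently large sample, and the experiments spend a million
probes on each path of two links. Whether unicast tomography remains feasible as
networks and paths grow is left open. We know of no upper or lower bound for this
problem that follows the size of the network.

This paper gives both. Let $m/N\to\alpha\in(0,1)$, let the paths have length
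$L\to\infty$, and let the link parameters be independent with bounded densities.
If $d/\alpha$ is not an integer, the mean squared error per link can tend to zero
only if the number $n$ of probes per path satisfies
\begin{equation}\label{eq:law}
n\big/L^{\lceil d/\alpha\rceil-1}\to\infty .
\end{equation}
For random routing matrices, and for an explicit family, \eqref{eq:law} is also
sufficient (Theorem~\ref{thm:main}). With $d=2$, for instance, the threshold is
$L^2$ for $2/3<\alpha<1$ and $L^3$ for $1/2<\alpha<2/3$. If $m=o(N)$, no power of
$L$ is enough. On any tree of depth $L$, on the other hand, $O(L^{2d+1})$ probes
per path give any fixed accuracy.

Behind these bounds is a count that holds for every $1$-identifiable matrix. Let
$A_S$ denote the columns of $A$ indexed by $S$, and define the \emph{density}
\begin{equation}\label{eq:density}
\gamma(A)=\max_{S\neq\emptyset}\frac{|S|}{\rk A_S}.
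\end{equation}
The first $R$ moments of the paths determine almost all link distributions if
$R>d\gamma(A)$, and fail to do so if $R<d\gamma(A)$ (Theorem~\ref{thm:moments}).
The path lengths play no role, because we solve one system for the whole network
instead of one for each path.

Several known principles lie close to ours. That $\dim V+1$ generic measurements
identify a point of a variety $V$ is discussed in \cite{Breiding,Gesmundo}, and
stable recovery at the dimension threshold in compressed sensing is studied in
\cite{WuVerdu}. Our measurements are not generic, since one prescribed matrix acts
on the cumulants of all orders. The quantity \eqref{eq:density} comes from matroid
partition \cite{Edmonds}, and such counts govern generic ranks in rigidity theory
\cite{Whiteley}. That the first identifying moment sets the sample complexity at
high noise is known from orbit recovery in fixed dimension \cite{Bandeira}. Here
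the noise is the delay on the other links, so it cannot grow unless the dimension
does. Our main technical result, Theorem~\ref{thm:stable}, is therefore a global
injectivity estimate that is uniform in $N$. Its proof makes two classical ideas
quantitative. The first is that two generic configurations with equal measurements
have the same normal vectors, or stresses \cite{Connelly,Cruickshank}. The second
is the differencing argument of the Darmois--Skitovich theorem \cite{KLR}.

Section~\ref{sec:model} sets up the problem and Section~\ref{sec:tools} collects
tools. Section~\ref{sec:scheme} develops the scheme and Section~\ref{sec:lower}
proves the lower bound. Sections~\ref{sec:univ} and \ref{sec:networks} verify the
hypotheses for specific delay models and networks, and Section~\ref{sec:disc}
states what remains open. The longer proofs are in the appendices.

\section{Model and Problem Description}\label{sec:model}
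We write $[N]=\{1,\ldots,N\}$ and $\dot f$ for the derivative of a map $f$. The
symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the
Frobenius norm, and $\sigma_{\min}(M)=\min_{\|v\|=1}\|Mv\|$. Path $i$ has
$L_i=\sum_jA_{ij}$ links.

Cumulants add along a path, so we use them as parameters.

\begin{definition}
Let $\cP\subset\R^d$ be compact with nonempty interior. Distributions
$\{P_y:y\in\cP\}$ form a polynomial family if $y$ is the vector of the first $d$
cumulants of $P_y$ and every further cumulant is a polynomial in $y$.
\end{definition}

For a given order $R$, let $\kappa:\R^d\to\R^R$ be the polynomial map that gives
the first $R$ cumulants. For $p\in\R^R$, put
$\cH(y,p)=\det\nabla_y^2\langle p,\kappa(y)\rangle$. For $U\in\R^{R\times(d+1)}$,
let $\nu_U(y)$ be $U$ times the vector of signed maximal minors of
$U^T\dot\kappa(y)$. Thus $\dot\kappa(y)^T\nu_U(y)=0$.

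\begin{definition}
A polynomial family is curved of order $R>d$ if
\begin{enumerate}[(C1)]
\item $\det U^T\dot\kappa(y)\not\equiv0$ for every $U\in\R^{R\times d}$ of rank $d$, and
\item $\cH(y,\nu_U(y))\not\equiv0$ for every $U\in\R^{R\times(d+1)}$ of rank $d+1$.
\end{enumerate}
\end{definition}

The GH model of \cite{Thoppe} consists of the probability densities
$\sum_{k=1}^{d+1}w_k\lambda_ke^{-\lambda_ku}$, $u\ge0$, with known distinct rates
$\lambda_k>0$ and real weights $w_k$. Section~\ref{sec:univ} shows that it is
curved of every order $R>d$.

Link $j$ has distribution $P_{x_j}$, and $x=(x_1,\ldots,x_N)$. We observe $n$
samples of each $Y_i$, all independent given $x$. Some values of $x$ are hopeless:
if $x_2=x_3$ on a tree with root link $1$ and leaf links $2,3$, the root and the
leaves can exchange distributions. We therefore assume that $x_1,\ldots,x_N$ are
independent, with Lebesgue densities bounded by a constant $K\ge1$. Our estimator
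does not use these densities. The \emph{risk} of an estimator $\hat x$ is
\[
\frac1N\,\E\|\hat x-x\|^2 .
\]
For GH and other mixture models, $\|y-y'\|$ is comparable to the total variation
distance between $P_y$ and $P_{y'}$.

The letters $c,C$ denote positive constants that may change from line to line.
They depend on the family, on $R$ and $K$, and on the numerical parameters in the
statement being proved. They never depend on $N$ or on the matrix.

\section{Regular matrices and polynomial estimates}\label{sec:tools}
Bounds that are uniform in $N$ need quantitative forms of $1$-identifiability and
of the inequality $\gamma(A)\le\gamma$.

\begin{definition}
Let $\gamma\ge1$. A real matrix $B$ with columns $b_1,\ldots,b_N$ is
$(K,\gamma)$-regular if
\begin{enumerate}[(B1)]
\item $\|B\|\le K$ and $\|b_j\|\ge1/K$ for all $j$,
\item $\langle b_j,b_l\rangle^2\le(1-1/K)\|b_j\|^2\|b_l\|^2$ for all $j\ne l$, and
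\item $\det(I+\sum_jt_jb_jb_j^T)\ge K^{-N}\prod_jt_j^{1/\gamma}$ for all $t_1,\ldots,t_N\ge1$.
\end{enumerate}
\end{definition}

Condition (B3) is of Brascamp--Lieb type. The two criteria below are familiar from
that theory \cite{Barthe,Ball}.

\begin{lemma}\label{lem:criteria}
Each of the following implies (B3).
\begin{enumerate}[(a)]
\item $\gamma(B)\le\gamma$, and $\det B_S^TB_S\ge K^{-N}$ for every maximal independent set $S$ of columns.
\item $\|B\|\le1$, and $\|b_j\|^2\ge1/\gamma$ for all $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Assume $t_1\ge\cdots\ge t_N$ and choose $S$ greedily in this order. Then
$|S\cap[k]|=\rk B_{[k]}\ge k/\gamma$ for all $k$, so summation by parts gives
$\prod_{j\in S}t_j\ge\prod_jt_j^{1/\gamma}$. By the Cauchy--Binet formula, the
determinant in (B3) is at least $\det(B_S^TB_S)\prod_{j\in S}t_j$.

(b) Add vectors to the $b_j$ to obtain a system with $\sum_lv_lv_l^T=I$. Jensen's
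inequality, applied to each eigenvalue, gives
$\log\det\sum_ls_lv_lv_l^T\ge\sum_l\|v_l\|^2\log s_l$ for $s_l>0$. Take
$s_j=1+t_j$ for the original vectors and $s_l=1$ for the others. \qquad
\end{proof}

We use four standard facts.
\begin{enumerate}[(T1)]
\item For each degree bound there is an $a>0$ such that every nonzero polynomial
$f$ on $\R^d$ within that bound satisfies
$\E|f(x_j)|^{-2a}\le C|f|_\infty^{-2a}$, and hence
$\E\log|f(x_j)|\ge\log|f|_\infty-C$. Here $|f|_\infty$ is the largest absolute
value of a coefficient. This follows from \cite{CW}, applied on a ball containing
$\cP$.
\item A system of $k$ polynomial equations of degree at most $D$ in $k$ unknowns
has at most $D^k$ nonsingular solutions (B\'ezout). By the area formula,
$\int_E|\det\dot\Phi|\le D^k\vol\Phi(E)$ for the corresponding map $\Phi$. Also, a
ball of radius $\eta r$ in $\R^k$ has volume at most $\eta^ke^{\pi r^2}$.
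\item Given $K'$ there is a $c>0$ with the following property. If $M$ has $k$
columns, each of length at least $1/K'$, and $\|M\|\le K'$, then
$\sigma_{\min}(M_S)\ge c$ for some $S$ with $|S|\ge ck$ \cite{BT}.
\item A centered Gaussian vector in $\R^k$ with covariance between $cI$ and $K^2I$
has density at most $(K^2/c)^{k/2}$ times that of $\mathcal N(0,K^2I)$.
\end{enumerate}
Matrices with orthonormal columns form a compact set. So for a curved family, (T1)
gives, uniformly over such matrices $U$ and $U_+$ with $d$ and $d+1$ columns,
\begin{equation}\label{eq:curved}
\E|\det U^T\dot\kappa(x_j)|^{-2a}\le C,\qquad
\E\log|\cH(x_j,\nu_{U_+}(x_j))|\ge-C .
\end{equation}

\section{Cumulant tomography scheme}\label{sec:scheme}
We first show that the cumulant equations of the whole network have no distant
approximate solutions. The bounds on the numbers of moments and probes then follow
quickly.

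\subsection{Stability of the joint polynomial system}
For a matrix $B$, put $W_j=b_j\otimes I_R$ and
\[
F(x)=\sum_{j=1}^NW_j\,\kappa(x_j).
\]
When $B=A$, this vector lists the first $R$ cumulants of all paths.

\begin{theorem}\label{thm:stable}
Let the family be curved of order $R>d\gamma$. For every $\epsilon\in(0,1)$ there
is an $\eta>0$ such that the following holds for every $N$ and every
$(K,\gamma)$-regular $B$ with $N$ columns. With probability at least $1-\epsilon$,
all $x'\in\cP^N$ satisfy
\[
\|F(x')-F(x)\|\le\eta\sqrt N\quad\Longrightarrow\quad\|x'-x\|\le\epsilon\sqrt N .
\]
\end{theorem}

The statement depends on $B$ only through $B^TB$, so we may take $B$ to be
$N\times N$. It involves the family only through $\kappa$, so we may enlarge $\cP$
to a ball. We do both in the proof and in Appendices~\ref{app:normal} and
\ref{app:sublevel}.

Let $J=J(x)=\dot F(x)$, and let $\Pi=\Pi(x)$ be the orthogonal projection onto
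$\ker J^T$. Note that $\|J\|\le C$. Given $x$, draw a random normal vector
\[
q\sim\mathcal N(0,\Pi(x)),\qquad\text{and set}\quad p_j=W_j^Tq\in\R^R .
\]
Since $J^Tq=0$, each $x_j$ is a critical point of $\langle p_j,\kappa\rangle$. We
show that for a competitor $x'$, most $x_j'$ are also close to critical points. If
$x'$ is far from $x$, this forces $q$ into a set that it is unlikely to hit. Let
$\gs$ denote the standard Gaussian measure on $\R^{NR}$.

\begin{lemma}\label{lem:jac}
Let $\sigma_j=\min(1,\|W_j^T\Pi W_j\|)$. Then $\E\log\det J^TJ\ge-CN$ and
$\E\sum_j\log\sigma_j\ge-CN$.
\end{lemma}

\begin{lemma}\label{lem:spread}
For every $\delta>0$ there is an $M\ge1$ such that
$\Pr\{q\in E\}\le\delta+M^N\gs(E)$ for all Borel sets $E$.
\end{lemma}
\begin{proof}
Both lemmas are proved in Appendix~\ref{app:normal}. \qquad
\end{proof}

\begin{lemma}\label{lem:tangent}
For every $\delta\in(0,1)$ there is an $\eta>0$ such that, with probability at
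least $1-\delta$, every $x'\in\cP^N$ with $\|F(x')-F(x)\|\le\eta\sqrt N$ satisfies
$\|\Pi(x)J(x')\|_F^2\le\delta N$.
\end{lemma}
\begin{proof}
Since $\det J^TJ\le C^N$, Lemma~\ref{lem:jac} and Markov's inequality give
$\det J^TJ\ge c^N$ with probability at least $1-\delta/2$. Let $\mathcal X$ be the
set of such $x$ for which some $x'$ violates the conclusion. If $\eta$ is small,
every $x''$ in the cube of side $\eta$ centered at $x'$ satisfies
\begin{equation}\label{eq:pairs}
\|F(x)-F(x'')\|\le C\eta\sqrt N,\qquad\|\Pi(x)J(x'')\|_F^2\ge\delta N/2 .
\end{equation}
Restrict the coordinates of $x''$ to a fixed bounded interval that accommodates
these cubes, and let $C_0$ bound $\|J(x'')\|^2$ there. The pairs $(x,x'')$ with
$x\in\mathcal X$ that satisfy \eqref{eq:pairs} have volume at least
$\eta^{dN}\vol\mathcal X$.

Put $k=\lceil\delta N/(4C_0)\rceil$. Projecting out fewer than $k$ directions
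leaves $\Pi(x)J(x'')$ with squared Frobenius norm at least $\delta N/4$, and so
with a column of squared length at least $\delta/(4d)$. Choosing such columns one
after another gives a set $T$ of $k$ coordinates for which the derivative of
$F(x)-F(x'')$ in $(x,x''_T)$ has Gram determinant at least $c^N$. By
Cauchy--Binet, one of its maximal minors is at least $c^N$ in absolute value.

Fix $T$, the rows of this minor, and the remaining coordinates of $x''$. By (T2)
and \eqref{eq:pairs}, the admissible $(x,x''_T)$ have volume at most
$C^N\eta^{dN+k}$. Integrating over the remaining coordinates and summing over the
choices costs a factor $C^N$. Hence
$\Pr\{x\in\mathcal X\}\le C^N\eta^k\le(C\eta^{\delta/(4C_0)})^N$, which is at most
$\delta/2$ for small $\eta$. \qquad
\end{proof}

For $p\in\R^R$, let $Z(p)\subset\R^d$ be the set of critical points of
$\langle p,\kappa\rangle$. Call $p$ \emph{ordinary} if they are all nondegenerate.
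The first $d$ components of $\kappa(y)$ are $y$, so almost every $p$ is ordinary
by Sard's theorem. By (T2), $Z(p)$ then has at most $k_0$ points, for a constant
$k_0$. List them lexicographically as $z_1(p),z_2(p),\ldots$. For distinct
$r,r'\in[k_0]$, define
\[
u_{rr'}(p)=\kappa(z_r(p))-\kappa(z_{r'}(p))
\]
if $p$ is ordinary and both points exist. Otherwise use the placeholder
$u_{rr'}(p)=e^{\|p\|^2}(1,\ldots,1)$. Let $\cU$ be the finite set of these
functions.

\begin{lemma}\label{lem:sublevel}
For all $\rho,\theta>0$ there is a $\zeta>0$ such that, if
$u_1,\ldots,u_N\in\cU\cup\{0\}$ and at least $\rho N$ of them are in $\cU$, then
\[
\gs\Big\{q:\Big\|\sum_jW_j\,u_j(W_j^Tq)\Big\|\le\zeta\sqrt N\Big\}\le\theta^N .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sublevel}. This is the only place where (B2) is used. \qquad
\end{proof}

{\em Proof of Theorem~\ref{thm:stable}.}
There is a $\rho>0$ such that $\|x'-x\|>\epsilon\sqrt N$ forces
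$\|x_j'-x_j\|\ge\epsilon/2$ for at least $2\rho N$ indices. Take $M$ from
Lemma~\ref{lem:spread} with tolerance $\epsilon/8$, and $\zeta$ from
Lemma~\ref{lem:sublevel} with $\theta=\epsilon/(16M(|\cU|+1))$. The union $E_1$ of
all the sets in Lemma~\ref{lem:sublevel} satisfies $M^N\gs(E_1)\le\epsilon/16$.

Let $0<\chi<\min(\rho,\epsilon)/4$ be a constant, small compared with $\zeta^2$.
Let $\mathcal B_t$ consist of the $p$ that are not ordinary, together with those
for which some $y\in\cP$ has $\|\dot\kappa(y)^Tp\|\le t$ and
$\operatorname{dist}(y,Z(p))\ge\chi$. Since $\cP$ is compact, $\mathcal B_t$
decreases to a null set as $t\downarrow0$. So its $\mathcal N(0,K^2I)$ measure
$\beta_t$ tends to zero.

Let $E_2$ be the set of $q$ with $W_j^Tq\in\mathcal B_t$ for at least $\chi N$
indices. By (T3), these indices contain a set $S$ with $|S|\ge c\chi N$ and
$\sigma_{\min}(B_S)\ge c$. By (T4) and a union bound over $S$, we have
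$\gs(E_2)\le2^N(C\beta_t)^{c\chi N}$ for small $t$. Fix $t$ so that
$M^N\gs(E_2)\le\epsilon/16$ for all $N$. Lemma~\ref{lem:spread} now gives
\begin{equation}\label{eq:rare}
\Pr\{q\in E_1\cup E_2\}\le\epsilon/4 .
\end{equation}
Finally, take $\eta\le\zeta/2$ from Lemma~\ref{lem:tangent} with
$\delta=\min(\chi t^2,\epsilon)/2$.

Suppose that $x$ satisfies the conclusion of Lemma~\ref{lem:tangent}, but that
some $x'$ violates the implication in the theorem. Given $x$,
\[
\E\sum_j\|\dot\kappa(x_j')^Tp_j\|^2=\|\Pi(x)J(x')\|_F^2\le\chi t^2N/2 .
\]
With conditional probability at least $1/2$, therefore, at most $\chi N$ indices
have $\|\dot\kappa(x_j')^Tp_j\|>t$. We claim that then $q\in E_1\cup E_2$.

Assume $q\notin E_2$. For all but $2\chi N$ indices, $p_j$ is ordinary and there
is a point $y_j\in Z(p_j)$ within $\chi$ of $x_j'$. For the other indices, put
$y_j=x_j$. Since $x_j\in Z(p_j)$, we can write
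$\kappa(x_j)-\kappa(y_j)=u_j(p_j)$, with $u_j\in\cU$ if $y_j\ne x_j$ and $u_j=0$
otherwise. The first case occurs at least $(2\rho-2\chi)N\ge\rho N$ times.
Moreover,
\[
\Big\|\sum_jW_ju_j(p_j)\Big\|\le\|F(x)-F(x')\|+\|F(x')-F(y)\|
\le(\eta+C\sqrt\chi)\sqrt N ,
\]
where $C$ depends only on $K$, $\kappa$ and $\cP$. By the choice of $\chi$ this is
at most $\zeta\sqrt N$, so $q\in E_1$.

By \eqref{eq:rare}, such $x$ have probability at most $\epsilon/2$. Adding the
failure probability $\delta\le\epsilon/2$ of Lemma~\ref{lem:tangent} completes the
proof. \qquad$\square$

\subsection{The number of moments}
Knowing the first $R$ moments of a path is the same as knowing its first $R$
cumulants.

\begin{theorem}\label{thm:moments}
Let $A$ be any $1$-identifiable routing matrix.
\begin{enumerate}[(a)]
\item If the family is curved of order $R>d\gamma(A)$, then for almost every
$x\in\cP^N$, no other point of $\cP^N$ gives the same first $R$ moments on all paths.
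\item If $R<d\gamma(A)$, then almost every interior point of $\cP^N$ shares these
moments with a continuum of other points.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Nonzero Gram determinants of integer vectors are at least $1$. By
Lemma~\ref{lem:criteria}(a), $A$ is $(K,\gamma(A))$-regular for large $K$. Apply
Theorem~\ref{thm:stable} with $B=A$ and $x$ uniform, and let $\epsilon\to0$.

(b) Choose $S$ with $R\rk A_S<d|S|$. The $d|S|$ columns of $\dot F$ that belong to
$S$ lie in a space of dimension $R\rk A_S$, so $\dot F$ is nowhere injective. Its
rank is maximal outside a proper algebraic set, and there the constant rank
theorem applies. \qquad
\end{proof}

\subsection{The number of probes}
Let $\kappa(x)$ also denote the $N\times R$ matrix with rows $\kappa(x_j)^T$. The
scheme has two inputs besides the data: an order $R\le n$ and a number $s>0$.

\begin{algorithm}\label{alg} \textbf{Cumulant tomography}
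\begin{enumerate}
\item For $i\in[m]$ and $r\in[R]$, let $\hat\Gamma_{ir}$ be Fisher's unbiased
estimate (the $k$-statistic) of the $r$th cumulant of $Y_i$.
\item Return a minimizer $\hat x\in\cP^N$ of
$x'\mapsto\|(AA^T+sI)^{-1/2}(A\kappa(x')-\hat\Gamma)\|_F$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let the family be curved of order $R>d\gamma$. For every $\epsilon>0$ there is a
$\delta>0$, independent of the network, with the following property. Suppose that
$B=(AA^T+sI)^{-1/2}A$ is $(K,\gamma)$-regular after the deletion of at most
$\delta N$ columns. If $n\ge R$ and
\[
n\ge\frac1{\delta sN}\sum_{i=1}^mL_i^R,
\]
then Algorithm~\ref{alg} has risk at most $\epsilon$.
\end{theorem}
\begin{proof}
For $r\ge2$, $\hat\Gamma_{ir}$ is a $U$-statistic whose kernel is a translation
invariant form of degree $r$. Its variance given $x$ is at most $C/n$ times the
central moment of $Y_i$ of order $2r$, hence at most $CL_i^r/n$. The same bound
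holds for $r=1$. So $\Xi=(AA^T+sI)^{-1/2}(\hat\Gamma-A\kappa(x))$ satisfies
$\E\|\Xi\|_F^2\le C\delta N$. By minimality, $\|F(\hat x)-F(x)\|\le2\|\Xi\|_F$.

Removing the deleted links from the sum $F(\hat x)-F(x)$ changes it by at most
$C\sqrt{\delta N}$. Apply Theorem~\ref{thm:stable} to the remaining links, with
tolerance $\epsilon'$ and the corresponding $\eta$. By Markov's inequality and the
boundedness of $\cP$, the risk is at most $C(\epsilon'+\delta+\delta/\eta^2)$.
Choose first $\epsilon'$ and then $\delta$. \qquad
\end{proof}

\section{A lower bound for all networks}\label{sec:lower}
Curvature is not needed in this section. We assume instead that
\begin{equation}\label{eq:tail}
\text{each $P_y$ has a density bounded by $Ke^{-|u|/K}$.}
\end{equation}

\begin{theorem}\label{thm:lower}
Let a polynomial family satisfy \eqref{eq:tail}, and let $R\ge2$ and $\beta>0$.
Let $A$ be any routing matrix with $(R-1)\rk A\le(d-\beta)N$. If path $i$ is
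probed $n_i$ times, every estimator has risk at least
\[
c\exp\Big(-\frac CN\sum_{i:\,L_i\ge1}\frac{n_i}{L_i^{R-1}}\Big).
\]
\end{theorem}

Let $\Psi=\Psi(x)$ list the first $R-1$ cumulants of a maximal set of linearly
independent paths. It determines these cumulants for all paths. We give $\Psi$ to
the estimator exactly. The next two lemmas say that this does not suffice, and
that a probe adds little to it. We write $\MI$ for mutual information and $h$ for
differential entropy.

\begin{lemma}\label{lem:hidden}
There is a set $T$ of at least $\beta N$ of the $dN$ coordinates of $x$ such that
$\MI(x_T;\Psi)\le CN$.
\end{lemma}

\begin{lemma}\label{lem:probe}
If $L_i\ge1$, then $\MI(x;Y_i\mid\Psi)\le CL_i^{1-R}$.
\end{lemma}
\begin{proof}
Both lemmas are proved in Appendix~\ref{app:info}. \qquad
\end{proof}

{\em Proof of Theorem~\ref{thm:lower}.}
The probes are independent given $x$, so
\[
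\MI(x_T;\hat x_T)\le\MI(x_T;\Psi)+\sum_in_i\,\MI(x;Y_i\mid\Psi)
\le CN+C\sum_{i:\,L_i\ge1}n_iL_i^{1-R}.
\]
Since the Gaussian maximizes entropy for a given second moment,
\[
\MI(x_T;\hat x_T)\ge h(x_T)-\frac{|T|}2\log\frac{2\pi e\,\E\|\hat x_T-x_T\|^2}{|T|}.
\]
The result follows from $h(x_T)\ge-CN$ and $|T|\ge\beta N$. \qquad$\square$

\section{Universality}\label{sec:univ}
We now check that the usual delay models are curved.

\begin{theorem}\label{thm:univ}
The following are polynomial families that are curved of every order $R>d$: the GH
model, the distributions on $\{0,\ldots,d\}$, and, with $d=1$, the exponential
distributions with mean in a compact interval of $(0,\infty)$. The first and the
last satisfy \eqref{eq:tail}.

Further, fix $R>d$ and $d+1$ known distributions with finite moments. Their
mixtures form a polynomial family that is curved of order $R$, unless the table of
their first $R$ moments lies in a certain proper algebraic set.
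\end{theorem}
\begin{proof}
In the GH model,
\[
\E e^{tX}=\prod_{k=1}^d(1-\theta_kt)\Big/\prod_{k=1}^{d+1}(1-t/\lambda_k)
\]
for some complex $\theta_k$. By partial fractions, the weights correspond affinely
and bijectively to the coefficients of the numerator. The $r$th cumulant is
$(r-1)!\,(\sum_k\lambda_k^{-r}-\sum_k\theta_k^r)$. By Newton's identities, the
weights and the first $d$ cumulants are polynomials in each other. The admissible
weights form a compact set, because the densities have unit $L^1$ norm in a finite
dimensional space. This gives \eqref{eq:tail}. On $\{0,\ldots,d\}$, write
$\E(1+t)^X=\prod_k(1-\theta_kt)$ and argue in the same way with factorial
cumulants. These are related to cumulants by an invertible triangular matrix. An
exponential distribution with mean $\theta_1$ has cumulants $(r-1)!\,\theta_1^r$.

In all three cases,
$\langle p,\kappa\rangle=\mathrm{const}+\sum_k\Phi_p(\theta_k)$, where
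$p\mapsto\Phi_p'$ is a linear bijection onto the polynomials of degree less than
$R$. Distinct real $\theta_k$ are local coordinates on an open subset of $\R^d$,
and we test (C1) and (C2) there. Let $\psi(t)$ be the vector of the polynomials
$\Phi_p'(t)$, as $p$ runs through the columns of $U$. They are independent, so the
values of $\psi$ span the whole space.

Up to a nonzero factor, the determinant in (C1) is
$\det[\psi(\theta_1),\ldots,\psi(\theta_d)]$, which is not identically zero. In
(C2), the vector $p=\nu_U$ has $\Phi_p'(t)$ equal to a nonzero multiple of
$\det[\psi(t),\psi(\theta_1),\ldots,\psi(\theta_d)]$. At a critical point, a change
of coordinates acts on the Hessian by congruence. So, up to a nonzero factor,
\[
\cH(y,\nu_U(y))=\prod_{k=1}^d\det[\psi'(\theta_k),\psi(\theta_1),\ldots,\psi(\theta_d)] .
\]
To see that the $k$th factor is a nonzero polynomial, choose $\theta_k$ with
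$\psi(\theta_k)$ and $\psi'(\theta_k)$ independent, and complete them to a basis
with other values of $\psi$. This proves (C1) and (C2), even for complex $U$.

Mixtures form a polynomial family whenever the vectors of the first $d$ moments of
the components are affinely independent. Conditions (C1) and (C2) can then be
tested with the weights as coordinates. In these coordinates, the failure of either
condition is a Zariski closed condition on the complex moment table and the span
of $U$. Grassmannians are projective, so the tables for which some complex $U$
fails form an algebraic set. It is proper, because it misses the table of $d+1$
distinct exponential distributions. \qquad
\end{proof}

\section{Results for Specific Networks}\label{sec:networks}
We apply the theorems first to trees and then to networks for which the two bounds
meet. Enlarging $K$ only weakens our hypotheses, so we do this freely.

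\subsection{Networks with tree topology}
Consider a tree with the source at the root and one path to each leaf. Assume that
every other node has at least two children.

\begin{corollary}\label{cor:tree}
For GH links on any such tree, the first $2d$ moments of the paths determine
almost every $x$. If the depth is at most $L$, then $C_\epsilon L^{2d+1}$ probes
per path give risk at most $\epsilon$, where $C_\epsilon$ does not depend on the
tree. On complete binary trees, vanishing risk requires $n/L^{2d-1}\to\infty$.
\end{corollary}
\begin{proof}
The columns of $A$ are the indicators of distinct sets of leaves, any two nested
or disjoint. In a subfamily $S$, the members that are not unions of smaller
members are independent, and they include the minimal ones. Every other member has
at least two children in the inclusion forest of $S$, so there are fewer of these
than minimal ones. Thus $\gamma(A)<2$, and Theorem~\ref{thm:moments} applies.

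Next let $s=1$ and $B=(AA^T+I)^{-1/2}A$, so $\|B\|\le1$. In a planar order of the
leaves, each column of $A$ has consecutive ones. All minors are therefore $0$ or
$\pm1$, and $\det(AA^T+I)\le2^{m+N}\le4^N$. As $\rk A=m$, every basis $S$ has
$\det B_S^TB_S\ge4^{-N}$. Lemma~\ref{lem:criteria}(a) gives (B3) with $\gamma=2$.

The vectors $f=A^Tv$ are the flows that are conserved at all nodes other than the
root and the leaves, and $v$ is the restriction of $f$ to the leaf links. Given
$j\ne l$, send a unit flow through $j$. At each end of $j$, continue it along one
branch that avoids $l$, halving it at every later node and stopping at the root or
a leaf. Then $f_j=1$, $f_l=0$ and $\|f\|^2\le5$. The vector $w=(AA^T+I)^{1/2}v$
has $B^Tw=f$ and $\|w\|^2\le10$. So $b_j$ has distance at least $10^{-1/2}$ from
the line through $b_l$, and $B$ is $(10,2)$-regular. Apply
Theorem~\ref{thm:upper} with $R=2d+1$.

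For complete binary trees, $m/N\to1/2$. Apply Theorem~\ref{thm:lower} with
$R=2d$. \qquad
\end{proof}

\subsection{Networks with general topology}
Any binary matrix is the routing matrix of a network in which the links are joined
by connections without delay. In a \emph{random network}, the entries of $A$ are
independent and equal $1$ with probability $L/N\le1/2$, and the risk includes an
average over $A$. In a \emph{plane network}, $L$ is prime, the links are the
$N=L^2$ points of $\mathbb F_L^2$, and the paths are the $m=kL$ lines in $k$
chosen directions.

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1)$ with $d/\alpha\notin\mathbb Z$, and put
$R=\lceil d/\alpha\rceil$. Let the links follow the GH model, or any family that
is curved of order $R$ and satisfies \eqref{eq:tail}. Let $L\to\infty$ and
$m/N\to\alpha$.
\begin{enumerate}[(a)]
\item For any routing matrices whose paths have at least $L$ links, the risk of an
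estimator can tend to zero only if $n/L^{R-1}\to\infty$.
\item For random networks and for plane networks, some estimator has risk tending
to zero if and only if $n/L^{R-1}\to\infty$. In that case Algorithm~\ref{alg},
with a suitable $s$ of order $L$, is such an estimator.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $(R-1)\alpha<d$, Theorem~\ref{thm:lower} gives (a), and with it the
necessity for plane networks. In a random network, $L_i$ is binomial with mean
$L$, so $\E[L_i^{1-R};L_i\ge1]\le CL^{1-R}$. Necessity then follows from
Theorem~\ref{thm:lower} and Jensen's inequality.

For sufficiency, fix $\gamma$ with $d/R<1/\gamma<\alpha$, and let
$G=B^TB=A^T(AA^T+sI)^{-1}A$. We claim that, for a suitable $s$ of order $L$, all
but $o(N)$ links satisfy
\begin{equation}\label{eq:leverage}
G_{jj}\ge\frac1\gamma,\qquad\max_{l\ne j}|G_{jl}|\le\frac1{2\gamma},
\end{equation}
with probability tending to one. By Lemma~\ref{lem:criteria}(b), these links form
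a $(K,\gamma)$-regular submatrix of $B$ when $K\ge\max(2,\gamma)$. Since
$\E\sum_iL_i^R\le CNL^R$, Theorem~\ref{thm:upper} then completes the proof.

For random networks, the claim is proved in Appendix~\ref{app:random}. For a plane
network, $A^TA$ has diagonal entries $k$ and off-diagonal entries $0$ or $1$. Its
eigenvalue is $kL$ on the constants, and $L$ or $0$ on each other character of
$\mathbb F_L^2$. With $s=\tau L$, the matrices $G$ and $A^TA/(L+s)$ therefore
differ only on the constants, by $O(k/N)$ in each entry. Hence every entry of
$G-\frac k{L(1+\tau)}I$ is $O(1/L)$. For small $\tau$ and large $L$,
\eqref{eq:leverage} holds for all $j$. \qquad
\end{proof}

If $m=o(N)$, Theorem~\ref{thm:lower} applies for every $R$. With paths of length
at least $L$, no number of probes polynomial in $L$ then gives vanishing risk,
even when $A$ is $1$-identifiable.

\section{Discussion}\label{sec:disc}
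Each order of moments supplies at most one equation per path, and in the networks
of Theorem~\ref{thm:main} each further order multiplies the number of probes by
$L$. Our results show that, away from the boundary case, counting equations gives
the right answer for global uniqueness and for the statistical cost.

Several questions remain. We do not decide the case $R=d\gamma(A)$ of
Theorem~\ref{thm:moments}. When $d/\alpha$ is an integer, the same proofs place
the exponent for GH links between $d/\alpha-1$ and $d/\alpha$.
Corollary~\ref{cor:tree} also leaves a gap. The risk is an average over links, and
we have not optimized the dependence of the constants on the target accuracy. The
lower bound assumes that probes are allocated in advance. Finally, step 2 of
Algorithm~\ref{alg} is a nonconvex problem, and we do not know whether
\eqref{eq:law} can be attained in polynomial time.

\appendix
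\section{The Jacobian and the random normal vector}\label{app:normal}
Write $V_j=\dot\kappa(x_j)$, so that $J=[W_1V_1,\ldots,W_NV_N]$.

\medskip
{\em Proof of Lemma~\ref{lem:jac}.}
We eliminate one link at a time, in the spirit of Gurvits's capacity argument
\cite{Gurvits}. Let $\mathcal D=\{1,2,4,\ldots\}$ and take $a$ from
\eqref{eq:curved}. We claim that, for a fixed positive definite $M$,
$z\in\mathcal D$ and $\omega>0$,
\begin{multline}\label{eq:onelink}
\E\big[\omega^{-d}\det(M+zW_jW_j^T+\omega W_jV_jV_j^TW_j^T)\big]^{-a}\\
\le C\sum_{t\in\mathcal D,\ t\ge z}\big[t^{-d}\det(M+tW_jW_j^T)\big]^{-a}.
\end{multline}
Let $H=W_j^TM^{-1}W_j$ have eigenvalues $\mu_1\ge\cdots\ge\mu_R>0$, and let $U$
contain its first $d$ orthonormal eigenvectors. Put
$\Lambda=\det M\prod_{r\le d}\mu_r\prod_{r>d}(1+z\mu_r)$. The bracket on the left
equals
\[
\det M\,\det(I+zH)\,\det\big(\omega^{-1}I+V_j^TH(I+zH)^{-1}V_j\big)
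\ge\Lambda\det(U^TV_j)^2 .
\]
By \eqref{eq:curved}, the left side of \eqref{eq:onelink} is at most
$C\Lambda^{-a}$. Now let $t$ be the least element of $\mathcal D$ with
$t\ge\max(z,1/\mu_d)$. Then $t\le z+2/\mu_d$, and the corresponding bracket on the
right is
\[
\det M\prod_{r\le d}(t^{-1}+\mu_r)\prod_{r>d}(1+t\mu_r)\le3^R\Lambda .
\]
This proves \eqref{eq:onelink}.

Apply \eqref{eq:onelink} to each link in turn. The determinant left at the end is
$\det(I+\sum_jt_jb_jb_j^T)^R$. With $\beta=R/\gamma-d>0$, condition (B3) gives,
for all $z\in\mathcal D^N$,
\[
\E\Big[\omega^{-dN}\det\Big(I+\sum_jz_jW_jW_j^T+\omega JJ^T\Big)\Big]^{-a}
\le C^N\sum_{t\ge z}\prod_jt_j^{-a\beta}\le C^N\prod_jz_j^{-a\beta}.
\]
As $\omega\to\infty$, the bracket tends to
\[
\det(J^TJ)\det\Big(I+\sum_jz_j\Pi W_jW_j^T\Pi\Big)
\le\det(J^TJ)\prod_j(1+K^2z_j\sigma_j)^R .
\]
Use Fatou's lemma, multiply by $\prod_jz_j^{a\beta/2}$, and sum over
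$z\in\mathcal D^N$. Since
$\sum_{z\in\mathcal D}z^{a\beta/2}(1+K^2z\sigma)^{-aR}\ge c\sigma^{-a\beta/2}$ for
$0\le\sigma\le1$, we get
\[
\E\Big[\det(J^TJ)^{-a}\prod_j\sigma_j^{-a\beta/2}\Big]\le C^N .
\]
Both claims follow from Jensen's inequality, because $\det J^TJ\le C^N$ and
$\sigma_j\le1$. \qquad$\square$

\medskip
{\em Proof of Lemma~\ref{lem:spread}.}
We first show that
\begin{equation}\label{eq:hess}
\E\log|\cH(x_j,p_j)|\ge\tfrac d2\,\E\log\sigma_j-C .
\end{equation}
Let $\Pi'$ project onto the orthogonal complement of the columns of all $W_lV_l$
with $l\ne j$. The matrix $H=W_j^T\Pi'W_j$ is independent of $x_j$. Let
$\mu_1\ge\cdots\ge\mu_R$ be its eigenvalues, and let $U$ and $U_+$ contain its
first $d$ and $d+1$ orthonormal eigenvectors. Given $x$, the vector $p_j$ has
covariance $\Sigma=W_j^T\Pi W_j$, and
\begin{equation}\label{eq:schur}
v^T\Sigma v=\min_{w\in\R^d}(v-V_jw)^TH(v-V_jw).
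\end{equation}
The choice $w=(U^TV_j)^{-1}U^Tv$ makes $v-V_jw$ orthogonal to the columns of $U$.
Hence $\sigma_j\le\|\Sigma\|\le C\mu_{d+1}/\det(U^TV_j)^2$, and \eqref{eq:curved}
gives $\E\log\mu_{d+1}\ge\E\log\sigma_j-C$.

The vector $\nu=\nu_{U_+}(x_j)$ is bounded, lies in the span of $U_+$, and
satisfies $V_j^T\nu=0$. So \eqref{eq:schur} also gives
$\Sigma\succeq c\mu_{d+1}\nu\nu^T$. Given $x$, we may therefore represent $p_j$ as
$p^0+\sqrt{c\mu_{d+1}}\,\xi\nu$, with $\xi$ standard normal and independent of
$p^0$. Then $\cH(x_j,p_j)$ is a polynomial of degree $d$ in $\xi$, with leading
coefficient $(c\mu_{d+1})^{d/2}\cH(x_j,\nu)$. Since $\E\log|\xi-z|\ge-C$ for all
complex $z$, \eqref{eq:hess} follows from \eqref{eq:curved}.

The Hessian of $\langle q,F\rangle$ at $x$ is block diagonal, with absolute
determinant $D=\prod_j|\cH(x_j,p_j)|$. By \eqref{eq:hess} and
Lemma~\ref{lem:jac}, $\E\log D\ge-CN$. Also $\E\log^+D\le CN$. Markov's inequality
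gives a $c_1>0$ with $\Pr\{D<c_1^N\}\le\delta$.

The rest is the Kac--Rice change of variables. Almost surely $J$ has full rank.
Choose locally a smooth orthonormal frame $O(x)$ of $\ker J^T$ and write
$q=O(x)w$. Differentiating $J^Tq=0$ gives
$J^Tdq=-\nabla^2\langle q,F\rangle\,dx$. So the map $(x,w)\mapsto q$ has Jacobian
$D/\sqrt{\det J^TJ}\ge C^{-N}D$. By (T2), each $q$ arises from at most $C^N$
points $x$ with $D\ne0$. The density of $(x,w)$ is at most $C^N$ times the density
of $\gs$ at $q$. The area formula yields
$\Pr\{q\in E,\ D\ge c_1^N\}\le(C/c_1)^N\gs(E)$. \qquad$\square$

\section{The sublevel set estimate}\label{app:sublevel}
We prove Lemma~\ref{lem:sublevel} by taking differences that remove most terms of
the sum. Related uses of the Cauchy--Schwarz inequality appear in \cite{CLTT,GT}.
Here the number of differences must stay bounded as $N$ grows.

\begin{lemma}\label{lem:nonpoly}
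For $u\in\cU$ and $k\ge1$, the sum
$\sum_{\omega\in\{0,1\}^k}(-1)^{|\omega|}u(p+\sum_i\omega_ih_i)$ is nonzero for
almost every $(p,h_1,\ldots,h_k)$.
\end{lemma}
\begin{proof}
The functions $z_r$ are semialgebraic. So $u$, and with it the sum, is analytic on
an open set of full measure. If the claim fails, the sum vanishes on a ball on
which every term is analytic. For $v\in\R^R$, apply
$\prod_i(v\cdot\nabla_p-v\cdot\nabla_{h_i})$. This annihilates the terms with
$\omega\ne0$ and leaves $(v\cdot\nabla)^ku(p)=0$. Thus $u$ is a polynomial on some
ball.

The placeholder is nowhere a polynomial. So on a smaller ball,
$u=\kappa(z_r)-\kappa(z_{r'})$ with $z_r$ and $z_{r'}$ analytic. This function is
homogeneous of degree zero, so it is a constant $w$. The first $d$ components of
$w$ form the vector $w'=z_r-z_{r'}\ne0$. The derivative of $z_r$ is
$-(\nabla^2\langle p,\kappa\rangle)^{-1}\dot\kappa^T$, which has rank $d$. Hence
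$\kappa(y)-\kappa(y-w')=w$ on an open set of $y$, and so everywhere. It follows
that $\kappa(y+tw')=\kappa(y)+tw$ for integer $t$, and then for real $t$.
Therefore $\dot\kappa(y)w'=w$ for all $y$. Any $U$ with $d$ independent columns
orthogonal to $w$ now violates (C1). \qquad
\end{proof}

\begin{lemma}\label{lem:colour}
For every $\rho>0$ there are constants $k,c,C$ with the following property. For
any $S_0\subset[N]$ with $|S_0|\ge\rho N$, there are sets
$S\subset S_1\subset S_0$, a partition $\cC_1,\ldots,\cC_k$ of
$[N]\setminus S_1$, and matrices $T_1,\ldots,T_k$ such that
\[
|S|\ge cN,\quad\sigma_{\min}(B_{S_1})\ge c,\quad\|T_i\|\le C,\quad
B_S^TT_i=I,\quad B_{\cC_i}^TT_i=0 .
\]
\end{lemma}
\begin{proof}
Take $S_1$ from (T3), with $|S_1|\ge c\rho N$. Let $e_j=b_j/\|b_j\|$,
$g_{jl}=\langle e_j,e_l\rangle$ and $\tau=1/K$. Then
$\sum_je_je_j^T\preceq K^4I$, and $g_{jl}^2\le1-\tau$ for $j\ne l$.

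Assign the indices outside $S_1$ independently and uniformly to $k$ classes. Let
$P_i$ project onto the span of $\{e_l:l\in\cC_i\}$, and let
$Q_i=\sum_{l\in\cC_i}e_le_l^T$. The nonzero eigenvalues of $Q_i$ are those of the
Gram matrix of the class. Hence
$\|P_i-Q_i\|_F^2\le\sum_{l\ne l'\in\cC_i}g_{ll'}^2$. For $j\in S_1$, define
\[
\varepsilon_j=\sum_{i=1}^k\Big(\|(P_i-Q_i)e_j\|^2
+\sum_{l\ne l'\in\cC_i}g_{jl}^2g_{jl'}^2\Big).
\]
Two indices share a class with probability $1/k$, so
$\E\sum_j\varepsilon_j\le2K^8N/k$. For a large constant $k$, some assignment has
$\varepsilon_j\le(\tau/4)^2$ for at least half of $S_1$.

For such a $j$ and any $i$, the number $y=e_j^TQ_ie_j=\sum_{l\in\cC_i}g_{jl}^2$
satisfies $y^2\le(1-\tau)y+(\tau/4)^2$. Thus $y\le1-3\tau/4$ and
$e_j^TP_ie_j\le1-\tau/2$. So $\|(I-P_i)b_j\|\ge c$ for every $i$. Starting from
these $j$, apply (T3) once for each $i$. This leaves a set $S$ with $|S|\ge cN$
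and $\sigma_{\min}((I-P_i)B_S)\ge c$ for all $i$. Take
$T_i=(I-P_i)B_S\,[B_S^T(I-P_i)B_S]^{-1}$. \qquad
\end{proof}

{\em Proof of Lemma~\ref{lem:sublevel}.}
Let $E$ be the set in question, and apply Lemma~\ref{lem:colour} to
$S_0=\{j:u_j\in\cU\}$. View $q$ as an $N\times R$ matrix, so that
$W_j^Tq=q^Tb_j$. Fix a constant $t>0$ with $t^2\sum_iT_iT_i^T\preceq I/2$. Let
$q_*$ have independent columns with distribution
$\mathcal N(0,I-t^2\sum_iT_iT_i^T)$. Independently, let
$\xi_i^0,\xi_i^1\in\R^{S\times R}$, $i\in[k]$, have independent
$\mathcal N(0,t^2)$ entries. Each of the matrices
\[
q_\omega=q_*+\sum_{i=1}^kT_i\,\xi_i^{\omega_i},\qquad\omega\in\{0,1\}^k,
\]
has distribution $\gs$. By $k$ applications of the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:box}
\gs(E)^{2^k}\le\Pr\{q_\omega\in E\text{ for all }\omega\}.
\end{equation}

Let $\Delta_j=\sum_\omega(-1)^{|\omega|}u_j(q_\omega^Tb_j)$. If $j\in\cC_i$, then
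$q_\omega^Tb_j$ does not depend on $\omega_i$, so $\Delta_j=0$. On the event in
\eqref{eq:box}, therefore,
$\|\sum_{j\in S_1}W_j\Delta_j\|\le2^k\zeta\sqrt N$. Since
$\sigma_{\min}(B_{S_1})\ge c$ and $|S|\ge cN$, at least half of the $j\in S$ then
have $\|\Delta_j\|\le C\zeta$.

For $j\in S$, the vector $q_\omega^Tb_j$ is $q_*^Tb_j$ plus the $j$th rows of the
$\xi_i^{\omega_i}$. By (T4), at the cost of a factor $C^{|S|}$, we may replace the
vectors $q_*^Tb_j$, $j\in S$, by independent $\mathcal N(0,K^2I)$ vectors. The
$\Delta_j$, $j\in S$, are then independent. Their distributions come from a finite
list that does not depend on $N$ or $B$, and none has an atom at zero by
Lemma~\ref{lem:nonpoly}. So $\Pr\{\|\Delta_j\|\le C\zeta\}\le\phi(\zeta)$, where
$\phi(\zeta)\to0$ as $\zeta\to0$. A union bound over subsets of $S$ gives
$\gs(E)^{2^k}\le(C\sqrt{\phi(\zeta)})^{|S|}$. Since $|S|\ge cN$, this proves the
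lemma. \qquad$\square$

\section{Information bounds}\label{app:info}
The first proof bounds the volume of a polynomial image by means of an algebraic
section of its fibers, a device from quantitative semialgebraic geometry
\cite{YC}.

\medskip
{\em Proof of Lemma~\ref{lem:hidden}.}
The map $\Psi$ has $k\le(d-\beta)N$ components. Let $\xi$ be uniform on $[0,1]^k$
and independent of $x$. For $\eta>0$, put $v=(x,\xi)$ and
$\Phi(v)=\Psi(x)+\eta\xi$. Then $\Phi$ is a polynomial submersion of bounded
degree, and $\|v\|\le r=C\sqrt N$. No constant below depends on $\eta$.

For a set $S$ of $k$ coordinates, let $D_S$ be the corresponding minor of
$\dot\Phi$. Only $d$ columns of $\dot\Phi$ involve $x_j$, so $D_S$ has bounded
degree in each $x_j$. Choose $S$ to maximize $|D_S|_\infty$, and call the maximum
$\Delta$. Applying (T1) to one link at a time gives
$\E\log|D_S|\ge\log\Delta-CN$. Summing over monomials gives
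$|D_{S'}(v)|\le\Delta e^{C(N+\|v\|^2)}$ for all $S'$ and all $v$.

Let $z$, with $\|z\|\le1$, be a regular value of
$(v,\lambda)\mapsto v-\dot\Phi(v)^T\lambda$. Its preimage is a manifold of
dimension $k$; let $\mathcal M$ be the part with $\|v\|\le r+2$. If a fiber of
$\Phi$ meets the ball $\|v\|\le r$, its point nearest to $z$ lifts to $\mathcal M$
by the Lagrange multiplier rule. Hence
\[
\vol\Phi(\{\|v\|\le r\})\le\int_{\mathcal M}|d\Phi_1\wedge\cdots\wedge d\Phi_k|
\le C^N\Delta\sum_{|S'|=k}\int_{\mathcal M}|dv_{S'}|\le C^N\Delta .
\]
For the last step, note that the points of $\mathcal M$ with a given $v_{S'}$ and
with $dv_{S'}\ne0$ are nonsingular solutions of a square system of bounded degree.
By (T2) there are at most $C^N$ of them, and $v_{S'}$ ranges over a ball of volume
at most $C^N$. We conclude that $h(\Phi)\le\log\Delta+CN$.

The map $v\mapsto(\Phi(v),v_{S^c})$ has Jacobian $|D_S|$, and is at most
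$C^N$-to-one where $D_S\ne0$. So
\[
h(\Phi,v_{S^c})\ge h(v)+\E\log|D_S|-CN\ge\log\Delta-CN .
\]
As $h(v_{S^c})\le CN$, we obtain $\MI(v_{S^c};\Phi)\le CN$. The set $T$ of
coordinates of $x$ outside $S$ has at least $dN-k\ge\beta N$ elements. Let
$\eta\to0$ along a sequence on which $T$ is constant. Mutual information is lower
semicontinuous under weak convergence, so $\MI(x_T;\Psi)\le CN$. \qquad$\square$

\medskip
{\em Proof of Lemma~\ref{lem:probe}.}
Write $L=L_i$. It suffices to find a distribution, depending only on $\Psi$, from
which the distribution of $Y_i$ given $x$ has expected relative entropy
$O(L^{1-R})$. Given $x$, the variance $v$ of $Y_i$ lies in $[cL,CL]$. Let $f$ be
the density of the standardized sum, $\ell_r=O(L^{1-r/2})$ its cumulants, and
$\varphi$ the standard normal density. Assume first that $L$ is large.

We use the Edgeworth expansion \cite{Petrov} in the following form. There are a
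constant $k$ and a fixed polynomial $Q$, with $Q(u;0)=1$, such that
$\ell=(\ell_3,\ldots,\ell_k)$ satisfies
\begin{equation}\label{eq:edge}
\sup_u|f(u)-\varphi(u)Q(u;\ell)|\le CL^{-R}
\end{equation}
uniformly in $x$. Indeed, \eqref{eq:tail} implies that the characteristic
functions of the links are bounded by $e^{-c\min(t^2,1)}$ and are bounded in
$L^2(\R)$. So the range $|t|>L^{1/12}$ contributes less than any power of $1/L$ to
the inversion integral for $f$. In the remaining range, expand the logarithm of
the characteristic function to order $k$. The terms of order three and higher sum
to $O(L^{-1/4})$. Expanding their exponential to order $k$ gives \eqref{eq:edge}
when $k$ is large. In particular, $f\le C$.

If $R\ge3$, define $\bar\ell$ like $\ell$, but with each cumulant of $Y_i$ of
order at least $R$ replaced by its mean over $x$. If $R=2$, put $\bar\ell=0$. In
both cases $\bar\ell$ is a function of $\Psi$ and $\|\bar\ell\|\le CL^{-1/2}$. A
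cumulant of $Y_i$ is a sum of $L$ bounded independent terms, so
$\E\|\ell-\bar\ell\|^2\le CL^{1-R}$.

Let $b=\sqrt{2R\log L}$. Put $g=\varphi\,Q(\cdot;\bar\ell)$ on $[-b,b]$ and
$g=\varphi$ elsewhere, so that $g\ge\varphi/2$. The relative entropy of $f$ from
$g/\int g$ is at most $\int(f\log(f/g)-f+g)$. By \eqref{eq:edge}, the interval
$[-b,b]$ contributes at most
\[
\int_{-b}^b\frac{(f-g)^2}g\le C\|\ell-\bar\ell\|^2+CbL^{-R}.
\]
Outside it, the integrand is at most $(C+u^2/2)f+\varphi$. By \eqref{eq:tail} and
the boundedness of $b^3/\sqrt L$, we have $\int e^{\pm bu}f\le Ce^{b^2/2}$. So the
outer part contributes at most $Cb^2L^{-R}$. The total has expectation
$O(L^{1-R})$.

If $R\ge3$, the mean and variance of $Y_i$ are functions of $\Psi$, and we are
done. If $R=2$, then $g=\varphi$, and we compare $Y_i$ with the normal
distribution with the same mean and variance $\bar v=\E v$. This adds
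$\frac12(v/\bar v-1-\log(v/\bar v))$ to the relative entropy, a term with
expectation $O(1/L)$. For bounded $L$, the same normal comparison gives a bound
$C$ for every $R$. \qquad$\square$

\section{Regularity of random networks}\label{app:random}
We verify \eqref{eq:leverage} by the usual resolvent calculation for sample
covariance matrices. Put $\varrho=L/N$ and $s=\tau L(1-\varrho)$, where $\tau>0$
is a small constant. Let $\tilde G$ be defined like $G$, with $A$ replaced by
$A-\E A$. Since $G=I-s(A^TA+sI)^{-1}$, the difference $G-\tilde G$ has rank at
most two and norm at most one. Only boundedly many of its entries exceed any fixed
threshold. It therefore suffices to prove \eqref{eq:leverage} for $\tilde G$, with
room to spare.

Let $c_j$ be the columns of $(A-\E A)/\sqrt{L(1-\varrho)}$. Their entries are
independent and centered, with variance $1/N$ and fourth moment at most $4/(LN)$.
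Let $Q=(\tau I+\sum_lc_lc_l^T)^{-1}$, and let $Q_j$ be the same matrix with the
term $l=j$ omitted. Put $y_j=c_j^TQ_jc_j$ and $y=\tr Q/N$. The Sherman--Morrison
formula gives
\[
\tilde G_{jl}=\frac{c_j^TQ_jc_l}{1+y_j},\qquad|\tr Q-\tr Q_j|\le\frac1\tau .
\]
Given $Q_j$, the variable $y_j$ has mean $\tr Q_j/N$ and variance
$O(\tau^{-2}/L)$. So $\E|\tilde G_{jj}-y/(1+y)|\to0$ uniformly in $j$. Averaging
over $j$ and using $\tr\tilde G=m-\tau\tr Q$, we find that
$y/(1+y)=\alpha-\tau y+o(1)$ in probability. Hence $y\le\alpha/(1-\alpha)+o(1)$
and
\[
\tilde G_{jj}\ge\alpha-\frac{\tau\alpha}{1-\alpha}-o(1)
\]
in probability. Fix $\tau$ so that the constant on the right exceeds $1/\gamma$.

For $l\ne j$, the vector $Q_jc_l$ is independent of $c_j$ and has squared length
at most $1/\tau$. Thus $\E\tilde G_{jl}^4\le\tau^{-2}(3/N^2+4/(LN))$, and
$\E\sum_{l\ne j}\tilde G_{jl}^4\to0$. The expected fraction of links that violate
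\eqref{eq:leverage} therefore tends to zero, as required.

\begin{thebibliography}{99}
\bibitem{Ball} K.~Ball, {\em Volumes of sections of cubes and related problems}, in Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1376, Springer, 1989.
\bibitem{Bandeira} A.~S. Bandeira, B.~Blum-Smith, J.~Kileel, J.~Niles-Weed, A.~Perry, and A.~S. Wein, {\em Estimation under group actions: recovering orbits from invariants}, Appl. Comput. Harmon. Anal., 66 (2023).
\bibitem{Barthe} F.~Barthe, {\em On a reverse form of the Brascamp--Lieb inequality}, Invent. Math., 134 (1998).
\bibitem{BRR} S.~Bhamidi, R.~Rajagopal, and S.~Roch, {\em Network delay inference from additive metrics}, Random Structures Algorithms, 37 (2010).
\bibitem{BT} J.~Bourgain and L.~Tzafriri, {\em Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis}, Israel J. Math., 57 (1987).
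\bibitem{Breiding} P.~Breiding, F.~Gesmundo, M.~Micha{\l}ek, and N.~Vannieuwenhoven, {\em Algebraic compressed sensing}, arXiv:2108.13208.
\bibitem{CW} A.~Carbery and J.~Wright, {\em Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$}, Math. Res. Lett., 8 (2001).
\bibitem{Castro} R.~Castro, M.~Coates, G.~Liang, R.~Nowak, and B.~Yu, {\em Network tomography: recent developments}, Statist. Sci., 19 (2004).
\bibitem{CC} A.~Chen and J.~Cao, {\em Network tomography based on 1-D projections}, IMS Lecture Notes Monogr. Ser., 54 (2007), pp.~45--61.
\bibitem{CCB} A.~Chen, J.~Cao, and T.~Bu, {\em Network tomography: identifiability and Fourier domain estimation}, IEEE Trans. Signal Process., 58 (2010).
\bibitem{CLTT} M.~Christ, X.~Li, T.~Tao, and C.~Thiele, {\em On multilinear oscillatory integrals, nonsingular and singular}, Duke Math. J., 130 (2005).
\bibitem{Connelly} R.~Connelly, {\em Generic global rigidity}, Discrete Comput. Geom., 33 (2005).
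\bibitem{Cruickshank} J.~Cruickshank, F.~Mohammadi, A.~Nixon, and S.~Tanigawa, {\em Identifiability of points and rigidity of hypergraphs under algebraic constraints}, arXiv:2305.18990.
\bibitem{Edmonds} J.~Edmonds, {\em Minimum partition of a matroid into independent subsets}, J. Res. Nat. Bur. Standards, 69B (1965).
\bibitem{Gesmundo} F.~Gesmundo, A.~Grosdos, and A.~Uschmajew, {\em Identifiability through special linear measurements}, arXiv:2505.24328.
\bibitem{GT} B.~Green and T.~Tao, {\em Linear equations in primes}, Ann. of Math., 171 (2010).
\bibitem{Gurvits} L.~Gurvits, {\em Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all}, Electron. J. Combin., 15 (2008).
\bibitem{KLR} A.~M. Kagan, Yu.~V. Linnik, and C.~R. Rao, {\em Characterization Problems in Mathematical Statistics}, Wiley, 1973.
\bibitem{Lawrence} E.~Lawrence, G.~Michailidis, and V.~N. Nair, {\em Statistical inverse problems in active network tomography}, IMS Lecture Notes Monogr. Ser., 54 (2007), pp.~24--44.
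\bibitem{LoPresti} F.~Lo~Presti, N.~G. Duffield, J.~Horowitz, and D.~Towsley, {\em Multicast-based inference of network-internal delay distributions}, IEEE/ACM Trans. Networking, 10 (2002).
\bibitem{Petrov} V.~V. Petrov, {\em Sums of Independent Random Variables}, Springer, 1975.
\bibitem{Shih} M.-F. Shih and A.~O. Hero, {\em Unicast-based inference of network link delay distributions with finite mixture models}, IEEE Trans. Signal Process., 51 (2003).
\bibitem{Thoppe} G.~Thoppe, {\em Generalized network tomography}, arXiv:1210.7911, 2012.
\bibitem{Vardi} Y.~Vardi, {\em Network tomography: estimating source-destination traffic intensities from link data}, J. Amer. Statist. Assoc., 91 (1996).
\bibitem{Whiteley} W.~Whiteley, {\em The union of matroids and the rigidity of frameworks}, SIAM J. Discrete Math., 1 (1988).
\bibitem{WuVerdu} Y.~Wu and S.~Verd\'u, {\em Optimal phase transitions in compressed sensing}, IEEE Trans. Inform. Theory, 58 (2012).
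\bibitem{YC} Y.~Yomdin and G.~Comte, {\em Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Math. 1834, Springer, 2004.
\end{thebibliography}

\end{document}
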